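# A Short Proof of the Nazin–Miller Bound for Mirror Descent in Finite Controlled Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nazin and Miller (2011) proposed a mirror descent algorithm for a controlled Markov chain with $K$ states, $N$ controls and unknown mean losses. For its excess mean loss at horizon $T$ they stated the asymptotic bound $\big(\frac{\ln T}{T}\sigma^2N\ln(NK)\big)^{1/3}$, where $\sigma^2$ bounds the second moments of the losses. We prove this bound from one pathwise inequality and one telescoping sum of mean hitting times. The proof needs no mixing estimate, no uniform lower bound on stationary probabilities and no convex duality. A separate example shows that the constant factor in the temperature of the algorithm needs a correction, and that our proof covers every value of this factor for which the bound is true.

## 1. INTRODUCTION

Suppose that the transition probabilities of a controlled Markov chain are known, while the mean losses must be learned from the losses incurred. Nazin and Miller (2011), motivated by congestion control, treated this problem by extending the bandit algorithm of Juditsky et al. (2008). Their strategy keeps a Gibbs distribution on the vertices of the polytope of stationary state–control distributions and updates it between blocks of time. Their main theorem compares the time-averaged loss $\Phi_T$ with the least stationary loss $A_{\min}$:

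$$
\limsup_{T\to\infty}\Big(\frac{T}{\ln T}\Big)^{1/3}\big(\mathbb E\Phi_T-A_{\min}\big)\le B,\qquad B\triangleq\big(N\sigma^2\ln(NK)\big)^{1/3}. \tag{1}
$$

Their proof is the only one we know for this algorithm. It combines the convex duality of entropy with two separate estimates of the stochastic gradient. The bias is estimated through geometric convergence to equilibrium, uniform over all stationary strategies, which is invoked without proof. The second moment is estimated through a uniform lower bound on stationary probabilities. Uniform mixing also underlies the analyses of related algorithms [Even-Dar et al. (2009)], [Neu et al. (2010)], [Wei et al. (2020)]. Other algorithms attain faster rates for bounded losses [Jaksch et al. (2010)], but those results do not apply to this strategy.

The idea of the present proof is that the chain need not be close to equilibrium. The algorithm weights a visit to state $i$ by the reciprocal of its stationary probability. By the formula of Kac (1947), this weight is the mean time until the next visit to $i$. So the weights collected in a block add up, on average, to at most the length of the block plus one hitting time. A single application of this fact replaces both estimates above.

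The ingredients are classical. The fact just described is a form of the occupation identity in Aldous and Fill (2002, Proposition 2.3), and we prove it directly. The pathwise step is the usual exponential weights inequality [Auer et al. (2002)], which Nazin and Miller also use. Our contribution is to combine the two so that the rest of the original argument becomes unnecessary. The proof of the theorem is in Sections A.2 and A.3. Sections A.1 and A.4 concern the choice of parameters and are not used in it.

## 2. STATEMENT OF PROBLEM

The model is that of Nazin and Miller (2011), with time counted from zero.

### 2.1 Preliminary assumptions

At time $t$ the controller observes a state $z_t\in\{1,\dots,K\}$, draws a control $u_t\in\{1,\dots,N\}$ and observes a loss $\xi_t=\xi_t(z_t,u_t)$. Here $K,N\ge2$. Put

$$
x_t=(z_t,u_t),\qquad \Phi_T=\frac1T\sum_{t=0}^{T-1}\xi_t .
$$

Let $\mathcal F_t$ be generated by $z_t$ and all $x_\tau,\xi_\tau$ with $\tau<t$. The transitions obey $\mathbb P\{z_{t+1}=j\mid\mathcal F_t,u_t\}=\pi^{u_t}_{z_tj}$, where the numbers $\pi^\ell_{ij}$ are known.

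**A1.** The array $(\xi_t(x))_x$ is independent of $(\mathcal F_t,u_t)$.

**A2.** Each $\xi_t(x)$ is nonnegative and has an unknown mean $a(x)$ that does not depend on $t$.

**A3.** For some $\sigma>0$, we have $\mathbb E\,\xi_t(x)^2\le\sigma^2$ for all $t$ and $x$.

We use these assumptions only through

$$
\xi_t\ge0,\qquad \mathbb E\{\xi_t\mid\mathcal F_t,u_t\}=a(x_t)\le\sigma,\qquad \mathbb E\{\xi_t^2\mid\mathcal F_t,u_t\}\le\sigma^2. \tag{2}
$$

### 2.2 Stationary control strategies

Let $D$ be the set of stochastic $K\times N$ matrices. The stationary strategy $d\in D$ applies control $\ell$ in state $i$ with probability $d(i,\ell)$. Its transition matrix $\Pi(d)$ has entries $\sum_\ell d(i,\ell)\pi^\ell_{ij}$.

### 2.3 Regularity assumption and optimization problem

**A4.** For every $d\in D$ the matrix $\Pi(d)$ is regular, that is, irreducible and aperiodic.

Only irreducibility will be used. It gives $\Pi(d)$ a unique stationary distribution $p(d)$, and all $p_i(d)$ are positive. Consider the polytope

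$$
C=\Big\{c\in\mathbb R_+^{K\times N}:\ \sum_xc(x)=1,\quad \sum_\ell c(j,\ell)=\sum_{i,\ell}\pi^\ell_{ij}\,c(i,\ell)\ \ \forall j\Big\}.
$$

Write $c\in C$ as $c(i,\ell)=p_id(i,\ell)$, where $p_i$ are its row sums and $d\in D$. The constraints say exactly that $p=p(d)$. Hence

$$
c(i,\ell)=p_i(d)\,d(i,\ell) \tag{3}
$$

is a bijection between $D$ and $C$, and $d$ is recovered by normalizing the rows of $c$. The stationary loss of $d$ is $\langle a,c\rangle=\sum_xa(x)c(x)$. Let $v_1,\dots,v_m$ be the vertices of $C$. One of them, denoted $v_*$, satisfies

$$
\langle a,v_*\rangle=A_{\min}\triangleq\min_{c\in C}\langle a,c\rangle\le\sigma .
$$

Let $h_i^d(j)$ be the mean time to reach $i$ from $j$ under $d$, with $h_i^d(i)=0$. The values for $j\ne i$ form the vector $(I-Q)^{-1}\mathbf 1$, where $Q$ is $\Pi(d)$ without row and column $i$. The inverse exists by irreducibility, so these values are continuous on the compact set $D$. Thus

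$$
H\triangleq\max_{d,i,j}h_i^d(j)<\infty .
$$

## 3. MAIN RESULT

The strategy, recalled in Section 4, has a temperature $\beta>0$ and uses $\bar s$ blocks of length at most $\Delta$. Write

$$
R_T=T(\mathbb E\Phi_T-A_{\min}),\qquad r_T=(T^2\ln T)^{1/3}.
$$

Then (1) reads $\limsup R_T/r_T\le B$. We first record which temperatures can possibly give this bound.

**Proposition 1.** *Under A4, the polytope $C$ has $m=N^K$ vertices. For all $K,N,\sigma$ there are a model satisfying A1–A4 and an initial matrix $c_0$ such that, for every $\beta$ and every choice of blocks,*

$$
R_T\ge\frac{\beta\ln m}{1+mK\beta/(\sigma T)}. \tag{4}
$$

**Theorem 1.** *Under A1–A4, for every initial matrix, temperature and choice of blocks, the strategy of Section 4 satisfies*

$$
R_T\le\beta\ln m+\sigma(\Delta+\bar sH)+\frac{NK\sigma^2\Delta}{2\beta}\,(T+\bar sH). \tag{5}
$$

*Suppose that, for a constant $b>0$,*

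$$
\beta=b\,r_T,\qquad \bar s=o(r_T),\qquad \Delta=o(r_T^2/T). \tag{6}
$$

*The last two conditions hold, for instance, for blocks of length of order $T^{1/3}$. Then*

$$
\limsup_{T\to\infty}\Big(\frac{T}{\ln T}\Big)^{1/3}\big(\mathbb E\Phi_T-A_{\min}\big)\le b\ln m. \tag{7}
$$

*In particular, (1) holds for $b=B/\ln m$ and for every smaller $b>0$.*

*Remark 1.* In the model of Proposition 1, (7) is an equality. So, under (6), the bound (1) holds for all models and initial matrices **if and only if** $b\le B/(K\ln N)$.

This requires a correction to the original tuning. The original proof also has the leading term $\beta\ln m$, and $\ln m$ cannot be replaced by $\ln(NK)$. In the copy available to us, displays (14), (20), (21) and the vertex count of that paper are damaged. We have taken the normalization in (1) from its abstract and the orders of the parameters from its Remark 5, and we treat every $b$. In that copy, (20) reads $b=(N\sigma^2)^{1/3}$, for which (1) is false for all $N,K\ge2$. The value $b=B/\ln(NK)$, which would be right if $m$ were $NK$, works only for $N=K=2$. Taking $b=B/\ln m$ restores (1) with its original constant and no other change to the algorithm.

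*Remark 2.* The restriction on $\bar s$ in (6) can be dropped. Section A.4 shows that

$$
R_T\le\beta\ln m+O(\Delta T/\beta)\qquad(1\le\beta\le T),
$$

with a constant depending only on $\sigma$ and the transition probabilities. In particular, $\Delta=1$ and $\beta=\sqrt T$ give $\mathbb E\Phi_T-A_{\min}\le O(T^{-1/2})$ for the same algorithm.

## 4. DEFINITION OF THE STRATEGY

Fix times $0=t_0<t_1<\dots<t_{\bar s}=T$ and let $I_s=\{t_s,\dots,t_{s+1}-1\}$, with $|I_s|\le\Delta$. Let $e_x$ be the matrix with entry 1 at $x$ and zeros elsewhere. The algorithm of Nazin and Miller is as follows.

1. Choose any $c_0\in C$ and set $\zeta_0=0\in\mathbb R^{K\times N}$.
2. For $s=0,\dots,\bar s-1$:

   a. obtain $d_s$ from $c_s$ by (3), and for each $t\in I_s$ draw $u_t$ from $d_s(z_t,\cdot)$;

   b. add the stochastic gradients of the block,
   $$\zeta_{s+1}=\zeta_s+\sum_{t\in I_s}\frac{\xi_t}{c_s(x_t)}\,e_{x_t};$$

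   c. form the Gibbs distribution on the vertices and its mean,
   $$\theta_{s+1}(k)=\frac{e^{-\langle\zeta_{s+1},v_k\rangle/\beta}}{\sum_je^{-\langle\zeta_{s+1},v_j\rangle/\beta}},\qquad c_{s+1}=\sum_k\theta_{s+1}(k)\,v_k .$$

A pair $x$ with $c_s(x)=0$ almost surely does not occur in block $s$, so step 2b is well defined.

*Remark 3.* With $\theta_0(k)=1/m$, the update in block $s$ can be written as

$$
\theta_{s+1}(k)=\frac{\theta_s(k)e^{-y_k}}{\sum_j\theta_s(j)e^{-y_j}},\qquad y_k=\frac1\beta\sum_{t\in I_s}\frac{\xi_t\,v_k(x_t)}{c_s(x_t)}\ge0. \tag{8}
$$

Whenever $c_s=\sum_k\theta_s(k)v_k$, and so for all $s\ge1$,

$$
\sum_k\theta_s(k)\,y_k=\frac1\beta\sum_{t\in I_s}\xi_t. \tag{9}
$$

## 5. CONCLUSIONS

The Nazin–Miller bound follows from the exponential weights inequality and a count of weighted visits. The dynamics enter the error terms only through the hitting time $H$, so periodic chains are covered too. Under (6), the worst-case leading term of $R_T$ is exactly $\beta K\ln N$. The logarithmic dependence on $K$ in (1) therefore comes from the choice of temperature, and it does not show that large state spaces are easy at a finite horizon.

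## Appendix A. PROOFS

### A.1 Proof of Proposition 1

The vertex count is classical [Puterman (1994)], and we recall the argument. The $K$ balance equations of $C$ sum to an identity, so together with the normalization they have rank at most $K$. A vertex therefore has at most $K$ positive entries. All row sums are positive, so it has exactly one in each row and comes from a deterministic $d$. Conversely, a deterministic $d$ gives the only point of $C$ supported on the pairs it uses, and this point is therefore a vertex. Hence $m=N^K$.

For (4), take $\pi^\ell_{ij}=1/K$, a uniform initial state, $\xi_t=\sigma\mathbf 1\{u_t\ne1\}$ and $c_0=\frac1m\sum_kv_k$. The vertex $v_*$ always applies control 1, and $A_{\min}=0$. In every block $y_*=0$, so by (8) the weight $\theta_s(*)$ is nondecreasing from $1/m$ to its final value $q$.

For $t\in I_s$ the state $z_t$ is uniform and independent of $c_s$. Every vertex other than $v_*$ has $\langle a,v_k\rangle\ge\sigma/K$. Hence $\mathbb E\xi_t=\mathbb E\langle a,c_s\rangle\ge(\sigma/K)\,\mathbb E(1-q)$, and so

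$$
\mathbb E(1-q)\le\frac{KR_T}{\sigma T}.
$$

On the other hand, (8), Jensen's inequality and (9) give

$$
\beta\ln\frac{\theta_{s+1}(*)}{\theta_s(*)}=-\beta\ln\sum_k\theta_s(k)e^{-y_k}\le\sum_{t\in I_s}\xi_t .
$$

Sum over $s$, take expectations and use $-\ln q\le(1-q)/q\le m(1-q)$. This yields

$$
\beta\ln m\le R_T+\beta m\,\mathbb E(1-q)\le R_T\Big(1+\frac{mK\beta}{\sigma T}\Big).\qquad\blacktriangle
$$

### A.2 Auxiliary Lemma

**Lemma 1.** *For every block $s$ and every nonnegative function $f$ on state–control pairs,*

$$
\mathbb E\sum_{t\in I_s}\frac{f(x_t)}{c_s(x_t)}\le(|I_s|+H)\sum_xf(x).
$$

*Proof.* By linearity, take $f$ to be the indicator of a pair $(i,\ell)$. Put $P=\Pi(d_s)$, $p=p(d_s)$ and $h=h_i^{d_s}$. All three are $\mathcal F_{t_s}$-measurable.

Conditioning on the first step shows that the function $1+Ph-h$ vanishes at every state other than $i$. Its mean under $p$ is 1, because $p$ is stationary. So its value at $i$ is $1/p_i$. Since $c_s(i,\ell)=p_id_s(i,\ell)$, for $t\in I_s$ we obtain

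$$
\mathbb E\Big\{\frac{f(x_t)}{c_s(x_t)}\,\Big|\,\mathcal F_t\Big\}\le\frac{\mathbf 1\{z_t=i\}}{p_i}=1+\mathbb E\{h(z_{t+1})-h(z_t)\mid\mathcal F_t\}. \tag{A.1}
$$

(The first relation is an equality unless $d_s(i,\ell)=0$, in which case its left side is zero.) Take expectations and sum over $t\in I_s$. The increments of $h$ telescope, and $0\le h\le H$. ▲

### A.3 Proof of Theorem 1

Let $s\ge1$. Apply $-\ln w\ge1-w$ and $1-e^{-y}\ge y-y^2/2$, valid for $y\ge0$, to (8):

$$
\ln\frac{\theta_{s+1}(*)}{\theta_s(*)}\ge-y_*+\sum_k\theta_s(k)y_k-\frac12\sum_k\theta_s(k)y_k^2 .
$$

The first sum is given by (9). For the second, the Cauchy–Schwarz inequality and $v_k(x)^2\le v_k(x)$ give

$$
\sum_k\theta_s(k)y_k^2\le\frac{\Delta}{\beta^2}\sum_{t\in I_s}\frac{\xi_t^2\sum_k\theta_s(k)v_k(x_t)}{c_s(x_t)^2}=\frac{\Delta}{\beta^2}\sum_{t\in I_s}\frac{\xi_t^2}{c_s(x_t)} .
$$

Therefore, almost surely,

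$$
\sum_{t\in I_s}\xi_t\le\beta\ln\frac{\theta_{s+1}(*)}{\theta_s(*)}+\sum_{t\in I_s}\frac{v_*(x_t)\,\xi_t+\Delta\xi_t^2/(2\beta)}{c_s(x_t)}. \tag{A.2}
$$

For $s=0$, where $c_0$ is arbitrary, the left side of (A.2) has mean at most $\sigma\Delta$. The right side is nonnegative, because $\theta_1(*)\ge\theta_0(*)e^{-y_*}$.

Now sum over all blocks and take expectations. The logarithms add up to $\ln\big(m\,\theta_{\bar s}(*)\big)\le\ln m$. By (2), the last sum in (A.2) is bounded in mean by Lemma 1 with

$$
f(x)=v_*(x)a(x)+\frac{\Delta\sigma^2}{2\beta},\qquad \sum_xf(x)=A_{\min}+\frac{NK\sigma^2\Delta}{2\beta}.
$$

Hence

$$
T\,\mathbb E\Phi_T\le\sigma\Delta+\beta\ln m+(T+\bar sH)\Big(A_{\min}+\frac{NK\sigma^2\Delta}{2\beta}\Big).
$$

Subtracting $TA_{\min}$ and using $A_{\min}\le\sigma$ gives (5). Under (6), every term on the right of (5) except $\beta\ln m$ is $o(r_T)$. This proves (7). ▲

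### A.4 Proof of Remark 2

We use that the strategy changes slowly, as in Even-Dar et al. (2009) and Neu et al. (2010), through a summation by parts familiar from stochastic approximation [Benveniste et al. (1990)].

Let $d(\theta)$ correspond to $\sum_k\theta(k)v_k$ under (3). By Section 2.3, each $h_i^{d(\theta)}(j)$ is a rational function of $\theta$ whose denominator does not vanish on the simplex. These functions therefore have a common Lipschitz constant $L$ for the norm $\|\cdot\|_1$. By (8), $\theta_{s+1}(k)\ge\theta_s(k)(1-y_k)$. So (9) gives, for $s\ge1$,

$$
\|\theta_{s+1}-\theta_s\|_1=2\sum_k\big(\theta_s(k)-\theta_{s+1}(k)\big)_+\le\frac2\beta\sum_{t\in I_s}\xi_t .
$$

Write $h_s=h_i^{d_s}$ and sum (A.1) over all blocks. The boundary terms were bounded above by $\bar sH$. Instead, bound the term $s=0$ by $H$ and sum the others by parts:

$$
\mathbb E\sum_{s=0}^{\bar s-1}\big(h_s(z_{t_{s+1}})-h_s(z_{t_s})\big)\le2H+L\,\mathbb E\sum_{s=1}^{\bar s-2}\|\theta_{s+1}-\theta_s\|_1\le2H+\frac{2L\sigma T}{\beta}.
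$$

Thus (5) holds with $\bar sH$ replaced by $2H+2L\sigma T/\beta$. For $1\le\beta\le T$ this gives $R_T\le\beta\ln m+O(\Delta T/\beta)$. ▲
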